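# EVERY BOUNDED-MEMORY LEARNER PROVABLY HALLUCINATES ON HIERARCHICAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In hierarchical classification, a model hallucinates when it predicts the coarse label but guesses the fine-grained label, although the input contains the necessary cue. If a fraction $p$ of training sequences carries the cue, population gradient flow on a shallow transformer is known to hallucinate for a time of roughly $1/p$. We ask how much of this plateau is unavoidable. For $d$-dimensional tokens with noise variance of order $1/\log d$, we determine, up to a factor $d^{o(1)}$, how many examples the best one-pass learner needs as a function of its memory. The lower bound is unconditional and covers every architecture, optimizer and decoding rule. When non-relevant tokens are pure noise, the answer is all-or-nothing. Every memory budget between $d$ and $d^2/p$ bits needs $d/p^2$ examples, and one gradient step of the shallow transformer attains this. Above $d^2/p$ bits, enough to store the training set, $d/p$ examples suffice. When non-relevant tokens carry patterns, as in the original model, we obtain the whole sample–memory curve.

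## 1 INTRODUCTION

Language models often learn what kind of answer is required long before they learn which answer is correct (Nichani et al., 2025; Zucchet et al., 2025). Anonymous (2027) isolates this behavior in a classification problem. Every sequence has a *signal token* that reveals a coarse label. A fraction $p$ also has a *nuance token* that reveals a fine-grained label. That work proves that a one-head transformer, trained by gradient flow on the population loss, hallucinates for a time $\Theta(p^{-1}\log^\gamma(1/p))$.

Its experiments suggest a broader phenomenon. MLPs and LSTMs also learn from coarse to fine. The plateau also appears under greedy decoding, although along the noiseless population flow the greedy prediction on a cued input is correct at every positive time. This leaves a basic question: could a better architecture, a better optimizer or a larger model remove the plateau?

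We answer it by counting training examples and restricting only the number of bits that the learner keeps between them. The obstacle comes from a particular feature of the model. Sequences without the cue still carry a fine-grained label, and the learner is not told which sequences these are. We prove three results.

- **A plateau for every learner.** We bound the length of the plateau from below in terms of the memory and of how well cued sequences can be recognized before the cue is learned (Theorem 2).
- **The exact length.** Two simple learners match this bound (Theorem 3). With pure-noise non-relevant tokens, the plateau is quadratic in $1/p$. Enlarging the model does not improve its exponent until the model can store $d/p$ whole examples (Corollary 4).
- **A memory lower bound beyond $d^2$.** Our main tool concerns a hidden direction in Gaussian data that affects only a fraction $b$ of the samples. If enough moments match the Gaussian, finding it requires nearly $d^2/b$ bits (Theorem 1).

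Appendix A discusses earlier work and the origins of our tools.

## 2 PROBLEM SETTINGS

**Hierarchical classification problem.** Fix integers $K,L,T\ge2$ and $M\ge1$, and reals $\alpha,r>0$ and $\lambda\in[0,1]$. We let $d\to\infty$, with nuance probability and noise variance
$$p=d^{-\alpha},\qquad \eta=\frac{1}{r\log d}.$$
The signal patterns $\mu_1,\dots,\mu_K$ and non-relevant patterns $\xi_1,\dots,\xi_M$ are orthonormal vectors in $\mathbb R^d$, with span $\mathcal C$. The learner may know them. The nuance patterns $\nu_1,\dots,\nu_L$ are unknown and form a uniformly random orthonormal family in $\mathcal C^\perp$. An example $(X,y)$, with $X=[x_1,\dots,x_T]$, is generated as follows.

1. Draw $y=(k,l)$ uniformly from $[K]\times[L]$, and independently draw $z\sim\mathrm{Ber}(p)$.
2. Put $\mu_k$ at a uniform position. If $z=1$, put $\nu_l$ at a uniform remaining position.
3. Fill each other position with $\lambda\xi_m$, for an independent uniform $m$.
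4. Add independent $\mathcal N(0,\eta I)$ noise to every token.

The sequence is *specified* if $z=1$ and *general* otherwise. The case $\lambda=1$ is the distribution of Anonymous (2027), with $\sigma^2=\eta d$. For $\lambda=0$, non-relevant tokens are pure noise.

**Evaluating classification models.** A model maps $X$ to a distribution on labels. Let $Q_{\mu,g}$ and $Q_{\mu,s}$ be its expected mass on the correct coarse label, for general and specified sequences respectively. For specified sequences, let $Q_\nu$ be its expected mass on the correct full label, and $Q_f$ its expected mass on labels with the correct fine-grained component.

**Definition 1 (Hallucination; after Anonymous, 2027).** *A trained model **hallucinates** if $Q_{\mu,g},Q_{\mu,s}\to1$ and $Q_\nu\to1/L$. It **succeeds** if all three tend to $1$. It is **at chance** if $Q_f\to1/L$. Limits are in probability over the nuance patterns and the training.*

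**Remark 1.** We have $Q_f-(1-Q_{\mu,s})\le Q_\nu\le Q_f$. A model at chance therefore hallucinates as soon as it has learned the coarse label. Its output may be a point mass, so greedy decoding is included.

**Training with bounded memory.** A *learner with $S$ bits* reads $N$ independent examples once and updates a state
$$w_t=F_t(w_{t-1},X_t,y_t)\in\{0,1\}^S.$$
Its model is a function of $w_N$. All these maps are arbitrary measurable functions, and may depend on an independent random seed. For a neural network, $S$ counts the weights, optimizer state, gradient accumulators and any replay buffer.

**Recognizing specified sequences.** Let $U$ consist of $k$ and the projection of $X$ onto $\mathcal C$. Its law does not depend on the nuance patterns. Define
$$\omega=\Pr(z=1\mid U),\qquad \mathcal I(\tau)=\mathbb E[\omega^2]+\mathbb E[\omega\,\mathbf 1\{\omega>\tau\}].$$
For $\lambda=0$, $U$ is independent of $z$, so $\omega=p$. For $\lambda>0$, a missing non-relevant pattern is evidence that a nuance token is present.

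## 3 MAIN RESULTS

We first state a lower bound for a problem with one hidden direction, and then apply it to hierarchical classification.

### 3.1 A Reduced Problem with One Hidden Direction

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and $\pi$ the uniform probability measure on the unit sphere.

**Theorem 1 (Rare hidden direction).** *For $0<\delta<1/2$ and $A\ge1$, there are an integer $D$ and a sequence $\epsilon_n\to0$ with the following property. Put $h=n^{1-\delta}$. Let $\psi:\mathbb R\to[-1,\infty)$ be of class $C^D$, with*
$$\|\psi^{(i)}\|_\infty\le n^A\quad(0\le i\le D),\qquad \mathbb E_{Z\sim\mathcal N(0,1)}[\psi(Z)Z^i]=0\quad(0\le i<D).$$
*Let $\theta$ have density $f$ with respect to $\pi$. Given $\theta$, let $x_1,\dots,x_N$ be independent with density $1+b\psi(\langle\theta,x\rangle)$ with respect to $\gamma$, where $0<b\le1$. Suppose that*
$$N\le n^A,\qquad S\le n^{2-3\delta}/b.$$
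*Then, for every deterministic $S$-bit learner reading these samples, and all sets $G_w$ with $\pi(G_w)\le e^{-3h}$,*
$$\Pr\big(\theta\in G_{w_N},\ f(\theta)\le e^h\big)\le\epsilon_n.$$

A nuance token does not match even the first Gaussian moment. We will split its effect into a moment-matched part and a part that carries little information, and give the second part to the learner for free. This is why the theorem allows a general prior $f$.

### 3.2 Every Learner Provably Hallucinates During Training

**Theorem 2 (Universal plateau).** *Fix $0<\varepsilon<1$. Every learner with $S$ bits and*
$$N\le \frac{d^{1-\varepsilon}}{\mathcal I(d^{2-\varepsilon}/S)}$$
*is at chance.*

To state the matching result, put $a=\lambda^2r/2$ and define, for $\beta\ge0$,
$$\Phi(\beta)=\frac{M(\alpha-a-\beta)_+^2}{4a},\qquad \Phi_0=\min_{\beta\ge0}\{\beta+\Phi(\beta)\}.$$
For $\lambda=0$, set $\Phi=\infty$ on $[0,\alpha)$ and $\Phi=0$ on $[\alpha,\infty)$, so that $\Phi_0=\alpha$.

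**Theorem 3 (Exact plateau length).** *Assume $(1+\lambda^2)r>2\alpha$. Let $s>1$, with $s\ne2+\alpha$ if $\lambda=0$, and put*
$$\kappa(s)=1+\alpha+\min\{\Phi_0,\ \Phi((s-2)_+)\}.$$
*For every $\varepsilon>0$:*

*(i) Every learner with $S\le d^s$ and $N\le d^{\kappa(s)-\varepsilon}$ is at chance.*

*(ii) Some learner with $S\le d^s$ and $N\le d^{\kappa(s)+\varepsilon}$ succeeds.*

**Corollary 4 (All-or-nothing transition).** *Let $\lambda=0$ and $0<\varepsilon<1$.*

*(i) Every learner with $S\le d^{2-\varepsilon}/p$ and $N\le d^{1-\varepsilon}/p^2$ is at chance.*

*(ii) Train the transformer with logits $WX\,\mathrm{Softmax}(X^\top v)$ from $W=0$, $v=0$, by one gradient step of size $d/p$ on the mean cross-entropy of $N$ examples. Accumulate the gradient in $O(d\log d)$ bits. This model hallucinates for $d\le N\le d^{1-\varepsilon}/p^2$, and succeeds for $N=\lceil d/p^2\rceil$.*

*(iii) If $r>2\alpha$, some learner with $S\le d^{2+\varepsilon}/p$ and $N\le d^{1+\varepsilon}/p$ succeeds. With $N\le d^{1-\varepsilon}/p$, every learner is at chance, whatever its memory.*

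**Hallucination and model size.** A transformer of width $d$, with depth and word length $d^{o(1)}$, occupies $d^{2+o(1)}$ bits, including the state of Adam. For $\lambda=0$, no way of training it in one pass beats the single step in (ii) by a polynomial factor. Yet the data determine the answer about $1/p$ times earlier, and the answer fits in $O(d\log d)$ bits.

**Explanation of the two terms.** Informally, a nuance pattern takes about $d$ units of information to learn. An example that is added to a running average contributes about $\omega^2$ units. A stored example can contribute about $\omega$, but only when roughly $d$ specified sequences are in memory together. Holding one costs $d/\omega$ bits, since the general sequences that resemble it must be held too. Storage therefore helps only for examples with $\omega>d^2/S$.

**Comparison with Anonymous (2027).** That work measures time along an exact population flow, whereas we count examples. Our noise level lies in its intermediate regime, where it proves that the flow never becomes confident about the fine-grained label. Theorem 3 with $\lambda=1$ gives the best that any learner can do on the same distribution. For example, take $M=20$ and $r=1.2\alpha$. The plateau has length $d^{1+o(1)}/p^{1.37}$ for all $1<s\le2$. It falls to $d^{1+o(1)}/p$ only at about $d^2/p^{0.4}$ bits.

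**Comparison with memory lower bounds.** A gap between $1/p$ and $1/p^2$ is known for the needle problem (Lovett & Zhang, 2023; Braverman et al., 2024) and for sparse Gaussian mixtures (Garg et al., 2026). Those results bound the product $SN$, so they weaken as memory grows. For certain moment-matched Gaussian problems of order $k$, arXiv:2612.42591 proves $S=\Omega(d^2N^{-2/k})$, a bound that stays below $d^2$. In Corollary 4 the sample exponent stays constant up to $d^2/p$ bits, and both the sample and memory exponents are optimal.

## 4 LIMITATIONS AND CONCLUSION

**About the data model.** We keep uniform labels and orthonormal patterns, and hold $K,L,M,T$ fixed. The proof does not cover polynomially small noise. The results are asymptotic, and we have not optimized the $d^{o(1)}$ factors.

**About the learners.** The lower bound concerns one pass. Repeated epochs are covered only if the stored data are counted in $S$. The learner that reaches $d/p$ examples uses exhaustive search.

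Within this setting, the hallucination plateau belongs to the data and the memory budget, and its optimal length is now known. When nothing marks the sequences that carry the cue, the length is quadratic in their rarity for every learner too small to store $d/p$ examples.

## A RELATED WORK

**Unavoidable hallucination.** Kalai & Vempala (2024) derive hallucination from calibration on rarely seen facts. Guo & Li (2026) derive it from the space needed to store facts. In our setting the data can be sufficient and the final predictor is small. The shortage is of memory during training, as in the memorization bounds of Brown et al. (2022).

**Memory–sample tradeoffs.** Raz (2016) and Garg et al. (2018) prove quadratic memory bounds for discrete problems. We borrow from this line of work the idea of stopping a computation once it may know too much. Garg et al. (2021) gain a factor of the inverse bias for noisy parities, the closest discrete analogue of our factor $1/b$. See also arXiv:2612.50783 on noisy labels. The extractor condition used for parities fails at the required scale in Gaussian space, because a spherical cap and a halfspace of measure $e^{-O(\sqrt d)}$ can already be strongly correlated. Sharan et al. (2019) and Dudeja & Hsu (2024) treat Gaussian regression and hidden directions by other methods.

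**Tools.** Matching moments by a compactly supported correction follows Diakonikolas et al. (2017). Lemma C.4 is related to the higher-order Stein kernels of Fathi (2021), and uses the level-$k$ argument (O'Donnell, 2014). Lemma C.5 iterates a moment inequality as in Adamczak & Wolff (2015). Lemma E.1 is a sparse-mixture calculation of the kind in Donoho & Jin (2004).

## B PRELIMINARIES

Constants $c,C>0$ depend only on the fixed parameters. For tensors, $|\cdot|$ is the Frobenius norm. Let $\mathrm{He}_i$ be the monic Hermite polynomials. Let $\mathsf H_k(Z)$ be the symmetric tensor with $\langle\mathsf H_k(Z),\theta^{\otimes k}\rangle=\mathrm{He}_k(\langle\theta,Z\rangle)$ for unit $\theta$. We use four standard facts.

**(F1)** (O'Donnell, 2014, Chapter 11.) For $Z\sim\gamma$ and $q\ge2$,
$$\|\langle V,\mathsf H_k(Z)\rangle\|_q\le(q-1)^{k/2}\sqrt{k!}\,|V|.$$
If $\psi$ is orthogonal to all polynomials of degree below $D$, then for unit $\theta,\theta'$,
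$$|\mathbb E\,\psi(\langle\theta,Z\rangle)\psi(\langle\theta',Z\rangle)|\le|\langle\theta,\theta'\rangle|^D\|\psi\|_2^2.$$

**(F2)** (Ledoux, 2001.) For a unit vector $v$, we have $\pi(|\langle\theta,v\rangle|>x)\le2e^{-nx^2/2}$, and hence $\int\langle\theta,v\rangle^{2j}d\pi\le C_jn^{-j}$. A $1$-Lipschitz function deviates from its $\pi$-mean by more than $x$ with probability at most $2e^{-cnx^2}$.

**(F3)** (Aida & Stroock, 1994, applied to the logarithmic Sobolev inequality on the sphere.) For Lipschitz $F$ and $q\ge2$, with norms under $\pi$,
$$\|F\|_q\le\|F\|_2+C\sqrt{q/n}\,\big\||\nabla F|\big\|_q.$$

**(F4)** (Hölder.) If $0\le g\le e^h$ and $q>1$, then $\mathbb E[g|F|]\le e^{h/q}(\mathbb Eg)^{1-1/q}\|F\|_q$.

## C PROOF OF THEOREM 1: THE RARE HIDDEN DIRECTION

**Strategy.** We call a sample *retained* if it makes a later state much more likely. We bound the likelihood ratio of the state by a sum with two parts: the informative samples that are retained, and a small bias from all other samples. While this sum is at most $h$, any few states look as they would on pure noise. It follows that only about $bS/h$ informative samples are retained, and that the bias is negligible. The sum therefore stays below $h$ with high probability.

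Notation in this appendix is local, and $n$ is large. Set
$$k=\lceil24A/\delta^2\rceil,\qquad D=\lceil4A(k+8)/\delta\rceil,\qquad c_n=\log(1+n^A).$$

### C.1 The stopping rule

Let $\pi_f=f\mathbf 1\{f\le e^h\}\pi$. Draw independent $z_t\sim\mathrm{Ber}(b)$. Under $P_{\theta,z}$, the samples are independent with densities
$$\ell_t=1+z_t\psi(\langle\theta,x_t\rangle).$$
Averaging over $z$ gives the law in the theorem. We write $\mathbb P,\mathbb E$ for integration over $\theta\sim\pi_f$, $z$ and the samples. This measure has mass at most one. Under $P_0$, with expectation $E_0$, the samples are standard Gaussian.

Let $\mathsf P_{t,u}(w,w')$ be the $P_0$-probability of moving from state $w$ at time $t$ to state $w'$ at time $u$. For $1\le t\le u$, define
$$g_{t,u}(x)=\frac{\mathsf P_{t,u}(F_t(w_{t-1},x),w_u)}{\mathsf P_{t-1,u}(w_{t-1},w_u)}.$$
This is the $P_0$-density of $x_t$ given $x_{<t}$ and $w_u$. It depends only on $(w_{t-1},w_u)$. Put
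$$\mathcal R_u=\{t\le u:g_{t,u}(x_t)>e^h\},\qquad \bar g_{t,u}=g_{t,u}\mathbf 1\{g_{t,u}\le e^h\},$$
$$\Delta_{t,u}=\int\psi(\langle\theta,x\rangle)\,\bar g_{t,u}(x)\,d\gamma(x),\qquad \Gamma_u=\sum_{t\le u}|\Delta_{t,u}|+c_n\sum_{t\in\mathcal R_u}z_t.$$
Whether $t\in\mathcal R_u$ is determined by $(w_{t-1},w_t,w_u)$.

Let $\mathcal A_u$ be the event that $\Gamma_1,\dots,\Gamma_u\le h$. It is the whole space for $u\le0$, and it depends only on $\theta,z,x_{\le u}$. For a set $J$ of times, write $w_J=(w_t)_{t\in J}$.

**Lemma C.1 (Domination).** *For all $\theta,z,m$ and $J\subseteq\{0,\dots,u\}$,*
$$P_{\theta,z}(\mathcal A_u,\ w_J=m)\le e^{|J|h}P_0(w_J=m).$$

*Proof.* Since $w_0$ is constant and the events $\mathcal A_u$ decrease, we may assume $0\notin J$ and $u=\max J$. We may also assume $P_0(w_J=m)>0$. Let $t^+$ be the least element of $J$ that is at least $t$. By the Markov property, under $P_0(\cdot\mid w_J=m)$ the density of $x_t$ given $x_{<t}$ is $g_{t,t^+}$.

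Let $\hat\ell_t=1$ if $t\in\mathcal R_{t^+}$, and $\hat\ell_t=\ell_t$ otherwise. Under this conditional law, $\Delta_{t,t^+}$ is a function of $x_{<t}$, and $\hat\ell_t\ge0$ has mean $1+z_t\Delta_{t,t^+}$ given $x_{<t}$. Hence
$$E_0\Big[\prod_{t\le u}\hat\ell_t\,e^{-|\Delta_{t,t^+}|}\ \Big|\ w_J=m\Big]\le1.$$
Also $\ell_t\le\hat\ell_t\exp(c_nz_t\mathbf 1\{t\in\mathcal R_{t^+}\})$. Thus $\prod_{t\le u}\ell_t$ is at most $\exp(\sum_{j\in J}\Gamma_j)$ times the displayed product. On $\mathcal A_u$ this factor is at most $e^{|J|h}$. □

### C.2 Comparison with pure noise

**Lemma C.2 (Comparison).** *Let $u\le N$ and $J\subseteq\{0,\dots,u\}$, with $|J|\le2k+1$. Let $\varphi(\theta,m)=\langle V(m),\theta^{\otimes j}\rangle$ be nonnegative, where $j\ge0$ and $|V(m)|\le1$. For every $z$,*
$$\int E_{\theta,z}[\mathbf 1_{\mathcal A_{u-1}}\varphi(\theta,w_J)]\,d\pi_f\le\int E_0\,\varphi(\theta,w_J)\,d\pi_f+Cn^{-Ak-6A}.$$

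*Proof.* Define
$$H_t=\int E_0[\mathbf 1_{\mathcal A_{t-1}}\ell_1\cdots\ell_t\,\varphi(\theta,w_J)]\,d\pi_f.$$
We must bound $H_u-H_0$. Fix $t\ge1$, and let $J'=(J\cap[0,t-1])\cup\{t-1\}$. Consider the measures
$$\rho_m(d\theta)=\frac{P_{\theta,z}(\mathcal A_{t-1},\ w_{J'}=m)}{P_0(w_{J'}=m)}\,\pi_f(d\theta).$$
Lemma C.1 gives $\rho_m\le e^{(2k+3)h}\pi$. Their total masses satisfy $E_0|\rho_{w_{J'}}|\le1$.

The tuple $w_J$ is a function of $w_{J'}$ and $x_{\ge t}$. Using $\varphi\ge0$ and $\mathcal A_{t-1}\subseteq\mathcal A_{t-2}$, and then conditioning on these variables, we get
$$H_t-H_{t-1}\le E_0\Big|\int\psi(\langle\theta,x_t\rangle)\,\theta^{\otimes j}\,d\rho_{w_{J'}}\Big|.$$
Under $P_0$, the sample $x_t$ is independent of $w_{J'}$. By (F1), the second moment of this norm given $w_{J'}=m$ is at most
$$n^{2A}\iint|\langle\theta,\theta'\rangle|^D\,d\rho_m\,d\rho_m\le n^{2A}\big(\zeta^D|\rho_m|^2+2e^{-2h}\big).$$
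Here $n\zeta^2/2=(4k+8)h$, and we used (F2) for the pairs with overlap above $\zeta$. Since $\zeta\le Cn^{-\delta/2}$, it follows that $H_t-H_{t-1}\le Cn^{A-\delta D/4}$. Sum over $t\le n^A$ and use the value of $D$. □

**Lemma C.3 (Few retained samples).** $E_0|\mathcal R_u|^k\le C(1+S/h)^k$.

*Proof.* Work under $P_0(\cdot\mid w_u=w)$. Let $Y_t=1/2$ if $t\in\mathcal R_u$, and $Y_t=g_{t,u}(x_t)^{-1/2}$ otherwise. If $q$ is the probability that $t\in\mathcal R_u$ given $x_{<t}$, the conditional mean of $Y_t$ is
$$\int\bar g_{t,u}^{1/2}\,d\gamma+\frac q2\le\sqrt{1-q}+\frac q2\le1.$$
So $\prod_tY_t$ has mean at most one. The product $\prod_tg_{t,u}(x_t)$ telescopes to $1/P_0(w_u=w)$. Therefore
$$\prod_tY_t\ge P_0(w_u=w)^{1/2}\,(e^{h/2}/2)^{|\mathcal R_u|}.$$
Averaging over $w$ gives
$$E_0e^{h|\mathcal R_u|/4}\le\sum_wP_0(w_u=w)^{1/2}\le2^{S/2}.$$
Hence $P_0(|\mathcal R_u|>2S/h+x)\le e^{-hx/4}$, which implies the claim. □

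### C.3 The samples that are not retained

Lemma C.2 handles only polynomials in $\theta$. We now bound $\Delta_{t,u}^2$ by a polynomial whose degree $2k$ is much smaller than $D$.

**Lemma C.4 (Polynomial bound).** *To each $g:\mathbb R^n\to[0,e^h]$ with $\int g\,d\gamma\le1$, one can assign a positive semidefinite operator $\Sigma_g$ on $(\mathbb R^n)^{\otimes k}$ such that:*

*(a) $\big(\int\psi(\langle\theta,x\rangle)g(x)\,d\gamma\big)^2\le n^{2A}\langle\theta^{\otimes k},\Sigma_g\theta^{\otimes k}\rangle$ for all unit $\theta$.*

*(b) $\operatorname{tr}\Sigma_g\le e^2k!\,h^k$.*

*(c) If $g$ is random, with mean at most $1$ at every point, then the mean of $\Sigma_g$ has operator norm at most $k!$.*

*Proof.* Let $Y,Z\sim\gamma$ be independent, and put $X=\varrho Y+\sqrt{1-\varrho^2}Z$ for $0<\varrho<1$. Define
$$a_\varrho(Y)=E_Z\,g(X),\qquad U_\varrho(Y)=E_Z[g(X)\mathsf H_k(Z)],\qquad \Sigma_g=\int_0^1E_Y\frac{U_\varrho U_\varrho^\top}{a_\varrho}\,d\varrho,$$
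with $0/0=0$. Note that $E_Ya_\varrho\le1$.

(a) The Hermite generating function gives, for $i\ge k$,
$$E[\mathrm{He}_{i-k}(\langle\theta,Y\rangle)\mathrm{He}_k(\langle\theta,Z\rangle)\mid X=x]=\varrho^{i-k}(1-\varrho^2)^{k/2}\mathrm{He}_i(\langle\theta,x\rangle).$$
Let $v(\varrho)=(1-\varrho)^{k-1}(1-\varrho^2)^{-k/2}/(k-1)!$. It is at most $1$ because $k\ge2$. We claim that, for almost every $x$,
$$\psi(\langle\theta,x\rangle)=\int_0^1v(\varrho)\,E[\psi^{(k)}(\langle\theta,Y\rangle)\mathrm{He}_k(\langle\theta,Z\rangle)\mid X=x]\,d\varrho.$$
For $\mathrm{He}_i$ in place of $\psi$, with $i\ge k$, this follows from
$$\mathrm{He}_i^{(k)}=\frac{i!}{(i-k)!}\mathrm{He}_{i-k},\qquad \int_0^1\frac{(1-\varrho)^{k-1}\varrho^{i-k}}{(k-1)!}\,d\varrho=\frac{(i-k)!}{i!}.$$
The Hermite series of $\psi$ has only degrees $i\ge D\ge k$. By integration by parts, its termwise $k$-th derivative converges to $\psi^{(k)}$ in $L^2$. This proves the claim.

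Integrating the claim against $g$ gives
$$\Big|\int\psi(\langle\theta,x\rangle)g\,d\gamma\Big|\le n^A\int_0^1E_Y|\langle U_\varrho,\theta^{\otimes k}\rangle|\,d\varrho.$$
Cauchy–Schwarz with weight $a_\varrho$ yields (a).

(b) Apply (F4) and (F1) with $q=h$ to $\langle V,\mathsf H_k\rangle$, and maximize over $|V|=1$. This gives $|U_\varrho|^2\le e^2k!\,h^ka_\varrho^{2-2/h}$. By Jensen's inequality, $E_Ya_\varrho^{1-2/h}\le1$.

(c) Cauchy–Schwarz gives $\langle U_\varrho,V\rangle^2/a_\varrho\le E_Z[g(X)\langle V,\mathsf H_k(Z)\rangle^2]$. The mean of the right side over $g$ is at most $k!\,|V|^2$. □

**Lemma C.5 (Operators of small trace).** *If $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le h^k$, then*
$$\int\langle\theta^{\otimes k},\Sigma\theta^{\otimes k}\rangle\,d\pi_f\le Cn^{-6A}.$$

*Proof.* Compressing $\Sigma$ to the symmetric tensors preserves the hypotheses and the integral, so assume this is done. Define
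$$\Psi_i(\theta)=\sup_{|v_1|=\dots=|v_i|=1}\big|\Sigma^{1/2}(v_1\otimes\dots\otimes v_i\otimes\theta^{\otimes(k-i)})\big|\le1.$$
By symmetry, each function inside the supremum has local Lipschitz constant at most $k\Psi_{i+1}(\theta)$. As $\Psi_{i+1}$ is continuous, $|\nabla\Psi_i|\le k\Psi_{i+1}$ almost everywhere. By (F3),
$$\|\Psi_i\|_h\le\|\Psi_i\|_2+Cn^{-\delta/2}\|\Psi_{i+1}\|_h.\tag{1}$$

Let $B_j=\int\theta^{\otimes j}(\theta^{\otimes j})^\top d\pi$. By (F2), $|B_j|^2=\iint\langle\theta,\theta'\rangle^{2j}\,d\pi\,d\pi\le Cn^{-j}$. Also $|\Sigma|^2\le h^k$. Bounding the supremum by a Frobenius norm gives
$$\|\Psi_i\|_2^2\le\operatorname{tr}\big(\Sigma\,(I^{\otimes i}\otimes B_{k-i})\big)\le Ch^{k/2}n^{i/2}n^{-(k-i)/2}=Cn^{i-\delta k/2}.$$
Iterating (1) over $0\le i<\lceil\delta k/4\rceil$, we obtain
$$\|\Psi_0\|_h\le Cn^{-\delta k/8}+Cn^{-\delta^2k/8}\le Cn^{-3A}.$$
Finally, (F4) with $q=h/2$ gives $\int\Psi_0^2\,d\pi_f\le e^2\|\Psi_0\|_h^2$. □

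### C.4 The stopping rule is rarely triggered

Fix $u\le N$. We bound the two parts of $\Gamma_u$ on $\mathcal A_{u-1}$.

*The bias.* Averaging over $w_u$ given $w_{t-1}$ shows that $E_0\,\bar g_{t,u}(x)\le1$ for every $x$. By Lemma C.4(b,c), Lemma C.5 applies to $E_0\Sigma_{\bar g_{t,u}}/(e^2k!)$. The operator $\Sigma_{\bar g_{t,u}}$ depends only on $(w_{t-1},w_u)$ and has Frobenius norm at most $Ch^k$. Lemma C.4(a), followed by Lemma C.2 with $j=2k$, therefore gives
$$\mathbb E[\mathbf 1_{\mathcal A_{u-1}}\Delta_{t,u}^2]\le Cn^{2A}\big(n^{-6A}+h^kn^{-Ak-6A}\big)\le Cn^{-4A}.$$
By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb P\Big(\mathcal A_{u-1},\ \sum_{t\le u}|\Delta_{t,u}|>h/2\Big)\le Cn^{-A}/h.\tag{2}$$

*The retained samples.* Let $Z_u=\sum_{t\in\mathcal R_u}z_t$. For a set $I$ of $k$ times, the event $I\subseteq\mathcal R_u$ depends on at most $2k+1$ states. Apply Lemma C.2 with $j=0$ to each $z$ that equals $1$ on $I$. These $z$ have total probability $b^k$. Together with Lemma C.3, this gives
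$$\mathbb E\Big[\mathbf 1_{\mathcal A_{u-1}}\binom{Z_u}{k}\Big]\le b^k\sum_{|I|=k}\big(P_0(I\subseteq\mathcal R_u)+Cn^{-Ak-6A}\big)\le C(1+bS/h)^k\le Cn^{(1-2\delta)k}.$$
By Markov's inequality,
$$\mathbb P(\mathcal A_{u-1},\ c_nZ_u>h/2)\le C(c_nn^{-\delta})^k\le Cn^{-2A}.\tag{3}$$

Summing (2) and (3) over $u$ gives $\mathbb P(\mathcal A_N^c)\le C/h$. Lemma C.1 now yields
$$\mathbb P(\theta\in G_{w_N})\le\frac Ch+\sum_we^hP_0(w_N=w)\,\pi_f(G_w)\le\frac Ch+e^{-h}.$$
All constants depend only on $\delta$ and $A$. This proves Theorem 1. □

## D PROOF OF THEOREM 2: THE UNIVERSAL PLATEAU

**Strategy.** We write the law of an example with small $\omega$ as an equal mixture of two laws. The first matches many Gaussian moments. The second carries only about $\omega^2$ units of information. We reveal all draws from the second law, and all examples with large $\omega$, and apply Theorem 1 to what remains.

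Put $R=\eta^{-1/2}=\sqrt{r\log d}$ and $\Lambda(x)=e^{Rx-R^2/2}$. Thus $\Lambda$ is the density of $\mathcal N(R,1)$ relative to $\mathcal N(0,1)$.

### D.1 Splitting the nuance token

**Lemma D.1.** *For each $D$ there is $C\ge1$ such that, for $R\ge1$ and $B=CR^D$, we can write $\Lambda-1=B\psi+\phi$ with the following properties under $\mathcal N(0,1)$.*

*(a) $\psi\ge-1$ is smooth and orthogonal to polynomials of degree below $D$, and $\|\psi^{(i)}\|_\infty\le e^{5R^2}$ for $i\le D$.*

*(b) $\phi\ge-B$, $\mathbb E\phi=0$ and $\|\phi\|_2\le B$.*

*Proof.* Let $0\le\chi\le1$ be a translate of a fixed smooth cutoff, equal to $1$ below $4R$ and to $0$ above $4R+1$. Fix smooth compactly supported $e_0,\dots,e_{D-1}$ with $\mathbb E[e_i(Z)Z^j]=\mathbf 1\{i=j\}$ for $j<D$. One may take a bump function times suitable polynomials. Set
$$g=\sum_{i<D}\mathbb E[(\Lambda\chi)(Z)Z^i]\,e_i,\qquad B\psi=\Lambda\chi-g,\qquad \phi=\Lambda(1-\chi)+g-1.$$
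The moment conditions hold by construction. The coefficients of $g$ are at most $\mathbb E|Z+R|^i=O(R^D)$ in absolute value. So $g$ and its first $D$ derivatives are $O(R^D)$. Those of $\Lambda\chi$ are $O(R^De^{5R^2})$. Finally,
$$\|\Lambda(1-\chi)\|_2^2\le e^{R^2}\Pr(Z>2R)\le1.$$
Taking $C$ large gives all the bounds. □

Take $\delta=\varepsilon/4$ and $A=5r+2\alpha+2$. Choose $D$ by Theorem 1, and then $B=d^{o(1)}$ by Lemma D.1. Put
$$n=d-K-M-L+1,\qquad h=n^{1-\delta},\qquad \tau=d^{2-\varepsilon}/S,\qquad b=\min\{1,2B\tau\}.$$
For large $d$ we have $e^{5R^2}\le n^A$ and $bS\le2Bd^{2-\varepsilon}\le n^{2-3\delta}$. Since $\mathcal I\ge p^2$, we also have $N\le n^A$. The numerical hypotheses of Theorem 1 therefore hold.

### D.2 Simulating the training stream

Fix the learner's seed, an index $l_0$, and all $\nu_l$ with $l\ne l_0$. Then $\theta=\nu_{l_0}$ is uniform on the sphere of an $n$-dimensional subspace $E$. Let $G=(g_1,\dots,g_T)$ be $R$ times the projection of $X$ onto $E$. Let $V$ be the rest of the example, including its label. The law of $V$ does not depend on $\theta$.

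Condition on $V$. If $l\ne l_0$, then $G$ is standard Gaussian. If $l=l_0$, the components of $X$ along the other nuance patterns are independent noise. In that case $G$ has density
$$1+\sum_j\omega_j\big(\Lambda(\langle\theta,g_j\rangle)-1\big)\tag{4}$$
relative to the standard Gaussian. Here $\omega_j$ is the probability, given $U$, of a nuance token at position $j$, so $\sum_j\omega_j=\omega$.

Suppose $l=l_0$ and $2B\omega\le b$. Then (4) is the average of the two probability densities
$$1+2B\sum_j\omega_j\psi(\langle\theta,g_j\rangle),\qquad 1+2\sum_j\omega_j\phi(\langle\theta,g_j\rangle).\tag{5}$$
We choose between them by a fair coin. At every time $t$, draw a fresh vector $\tilde x_t$ with density $1+b\psi(\langle\theta,\cdot\rangle)$. To sample the first law in (5), select position $j$ with probability $2B\omega_j/b$, and no position with the remaining probability. Put $\tilde x_t$ at the selected position and standard Gaussians elsewhere. In all other cases, sample $G$ directly and ignore $\tilde x_t$.

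Let $O$ record everything drawn at all times except the vectors $\tilde x_t$. Given $\theta$, these vectors are independent of $O$. Given $O$, the learner is thus a deterministic $S$-bit learner reading $\tilde x_1,\dots,\tilde x_N$, and $\theta$ has a posterior density $f_O$.

To bound the information in $O$, compare it with the same record in which every directly sampled $G$ is standard Gaussian. This reference law does not depend on $\theta$. Two cases contribute to the Kullback–Leibler divergence.

- The second law in (5) contributes at most its $\chi^2$-divergence, which is at most $4B^2\omega^2$.
- If $2B\omega>b$, the law (4) contributes at most $\omega R^2/2$, by convexity. In this case either $\omega>\tau$ or $\omega\le2B\omega^2$.

The mutual information of $\theta$ and $O$ therefore satisfies
$$\mathbb E\log f_O(\theta)\le N(4B^2+BR^2)\,\mathcal I(\tau)\le d^{1-\varepsilon+o(1)}=o(h).$$
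The negative part of $\log f_O(\theta)$ has mean at most $1/e$. Hence $\Pr(f_O(\theta)>e^h)\to0$. Applying Theorem 1 conditionally on $O$ gives
$$\Pr(\theta\in G_{w_N})\to0\quad\text{whenever }\pi(G_w)\le e^{-3h}\text{ for all }w.\tag{6}$$
The convergence is uniform in everything that we fixed.

### D.3 The accuracy assertion

For a unit vector $\nu\in\mathcal C^\perp$, consider a specified sequence with a uniform coarse label and nuance pattern $\nu$. Let $a_l(w,\nu)$ be the expected mass that the model of state $w$ gives to the fine-grained label $l$. Two Gaussians with covariance $\eta I$ and means $\nu,\nu'$ are within $R|\nu-\nu'|$ in total variation. So $a_l(w,\cdot)$ is $R$-Lipschitz. Let $\bar a_l(w)$ be its mean over the sphere of $\mathcal C^\perp$. Then $\sum_l\bar a_l(w)=1$.

The subspace $E$ has bounded codimension in $\mathcal C^\perp$. Projecting a uniform unit vector onto $E$ and normalizing moves it by $O(n^{-1/2})$ on average. The mean of $a_{l_0}(w,\cdot)$ over the sphere of $E$ is therefore $\bar a_{l_0}(w)+o(1)$, uniformly in $w$.

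For fixed $\epsilon'>0$, (F2) shows that
$$G_w=\{\theta:|a_{l_0}(w,\theta)-\bar a_{l_0}(w)|>\epsilon'\}$$
has measure at most $2e^{-cn\epsilon'^2/R^2}\le e^{-3h}$ for large $d$. By (6), $a_{l_0}(w_N,\nu_{l_0})-\bar a_{l_0}(w_N)\to0$ in probability. This holds for each $l_0$, so
$$Q_f=\frac1L\sum_la_l(w_N,\nu_l)\to\frac1L.$$
This proves Theorem 2. □

## E PROOFS OF THEOREM 3 AND COROLLARY 4

**Strategy.** We compute the two terms of $\mathcal I$ and give one learner for each. Write $\bar x=\sum_jx_j$. Both learners predict the coarse label by maximizing $\langle\mu_k,\bar x\rangle$. This is correct with probability $1-o(1)$ because $\eta\to0$.

### E.1 The distribution of $\omega$

**Lemma E.1.** *Assume $(1+\lambda^2)r>2\alpha$. For fixed $\beta>0$, with $\beta\ne\alpha$ if $\lambda=0$,*
$$\mathbb E[\omega\mathbf 1\{\omega>d^{-\beta}\}]=p\,d^{-\Phi(\beta)+o(1)},\qquad \mathbb E\omega^2=p\,d^{-\Phi_0+o(1)}.$$

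*Proof.* For $\lambda=0$ this follows from $\omega=p$. Let $\lambda>0$. We first show that
$$\Pr(\omega>d^{-\beta}\mid z=1)=d^{-\Phi(\beta)+o(1)}.\tag{7}$$
Fix $k$, and scale the projected tokens by $R$. Under either value of $z$, their law is a uniform mixture of boundedly many Gaussians with identity covariance. Let $\rho$ be the ratio of the specified density to the general density. The event in (7) has the form $\rho>(1+o(1))d^{\alpha-\beta}$.

Consider one specified component, and let $\zeta$ be its standardized noise at the nuance position. Replacing the nuance by $\lambda\xi_m$ gives a general component. Its density relative to the specified one is
$$d^{-a}\exp(\lambda R\langle\xi_m,\zeta\rangle).\tag{8}$$
For fixed $x>0$, independence of the $M$ coordinates gives
$$\Pr\big(\lambda R\langle\xi_m,\zeta\rangle\le-x\log d\text{ for all }m\big)=d^{-Mx^2/(4a)+o(1)}.\tag{9}$$

For the upper bound in (7), partition the space according to which specified component has the largest density. On each part, the specified mixture is dominated by that component. There, the event forces (8) to be $O(d^{\beta-\alpha})$ for every $m$. Now use (9) if $\alpha-a-\beta>0$. Otherwise the bound is trivial.

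For the lower bound, take the event in (9) with any $x>(\alpha-a-\beta)_+$. Also require all other standardized noise coordinates to lie in $[-1,1]$, which costs a constant factor. There are two kinds of general component.

- One with a non-relevant pattern at the nuance position has relative density at most $d^{-a-x+o(1)}$.
- One with the signal there has relative density at most $d^{-(2+\lambda^2)r/2+o(1)}$.

Both are $o(d^{\beta-\alpha})$, so the event in (7) occurs. Letting $x$ decrease proves (7).

The first claim follows from $\mathbb E[\omega\mathbf 1\{\omega>\tau\}]=\Pr(z=1,\ \omega>\tau)$. For the second, use $\mathbb E\omega^2=p\,\mathbb E[\omega\mid z=1]$. By (7), the conditional mean is at least $d^{-\beta-\Phi(\beta)+o(1)}$ for each $\beta>0$. For the reverse bound, split $[d^{-\alpha},1]$ into finitely many intervals of ratio $d^{\epsilon'}$ and apply (7) to each. Smaller values of $\omega$ contribute at most $d^{-\alpha}\le d^{-\Phi_0}$. Let $\epsilon'\to0$. □

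### E.2 The averaging learner

**Lemma E.2.** *Some learner with $O(d\log d)$ bits succeeds with $N=\lceil d/\mathbb E\omega^2\rceil$.*

*Proof.* Let $\Pi$ be the projection onto $\mathcal C^\perp$. Accumulate
$$u_l=\sum_{t:\,l_t=l}\omega_t\,\Pi\bar x_t,$$
where $t$ indexes examples. Given all $U_t,z_t,l_t$, this vector is Gaussian, with mean $A_l\nu_l$ and covariance $T\eta B_l\Pi$. Here $A_l=\sum_{l_t=l}\omega_tz_t$ and $B_l=\sum_{l_t=l}\omega_t^2$.

Both sums have mean $m=N\,\mathbb E\omega^2/L\ge d/L$ and variance at most $m$. Since $\eta d/m\to0$, we get $|u_l/m-\nu_l|\to0$ in probability. On a fresh specified sequence with label $l$,
$$\langle u_{l'}/m,\bar x\rangle=\mathbf 1\{l'=l\}+o_P(1).$$
So the largest score identifies $l$.

Round every increment to a multiple of $1/(Nd)$ in each coordinate. This changes $u_l$ by at most $d^{-1/2}$. With probability $1-o(1)$, all partial sums have coordinates at most $Nd$ in absolute value. As $N$ is polynomial in $d$, $O(d\log d)$ bits suffice. □

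### E.3 The memorizing learner

**Lemma E.3.** *Let $\tau=d^{-\beta}$ with $0<\beta<r/2$, and suppose $\Pr(\omega>\tau)>0$. Some learner with $d^{2+\beta+o(1)}$ bits succeeds with*
$$N=O\big(d\log^2d\,/\,\mathbb E[\omega\mathbf 1\{\omega>\tau\}]\big).$$

*Proof.* Let $P'$ be the law of an example given $\omega>\tau$, and put $p'=P'(z=1)>\tau$. Store the first $N'=\lceil d\log^2d/p'\rceil$ such examples. With probability $1-o(1)$, they arrive within $\lceil2N'/\Pr(\omega>\tau)\rceil$ steps, which is of the stated order. Keep only $l$ and the vectors $\Pi x_j$, with coordinates clipped to $[-d,d]$ and rounded to multiples of $d^{-2}$. Call these vectors $\hat x_j$. The memory used is $O(N'd\log d)\le d^{2+\beta+o(1)}$.

Fix $c_0<1$ with $c_0^2r/2>\beta$. A *rule* is a tuple $u=(u_1,\dots,u_L)$ of vectors in $[-1,1]^d$ on the same grid. It answers $l$ if $l$ is the only index with $\max_j\langle u_l,\hat x_j\rangle>c_0$, and otherwise abstains. There are $e^{O(d\log d)}$ rules. Score a correct answer $1$, a wrong answer $-2$, and an abstention $0$. The learner uses a rule with the largest empirical score, and guesses when that rule abstains.

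Let $m_u$ be the mean score under $P'$, and put
$$a_u=P'(z=1,\ u\text{ is correct}),\qquad f_u=P'(z=0,\ u\text{ answers}).$$
On general sequences, $l$ is uniform and independent of the input. Hence
$$m_u\le a_u-f_u/2\le p'-f_u/2.$$
The second moment of the score is therefore at most $4(p'+f_u)\le4p'+8(p'-m_u)$. Since $d\log d/N'=o(p')$, Bernstein's inequality and a union bound give, with probability $1-o(1)$,
$$|\hat m_u-m_u|\le\tfrac12(p'-m_u)+o(p')\quad\text{for all }u,\tag{10}$$
where $\hat m_u$ is the empirical mean.

Conditioning on $U$ does not affect the noise in $\mathcal C^\perp$. So the rule obtained by rounding $(\nu_1,\dots,\nu_L)$ is correct on specified sequences with probability $1-o(1)$. On general sequences it answers with probability at most $d^{-c_0^2r/2+o(1)}=o(p')$. Its mean score is thus $p'(1-o(1))$. By (10), the empirical maximizer $\hat u$ satisfies
$$a_{\hat u}\ge m_{\hat u}\ge p'(1-o(1)).$$
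A rule sees only $\Pi X$ and ignores token order. Its accuracy on specified sequences is therefore the same with or without conditioning on $\omega>\tau$. This accuracy equals $a_{\hat u}/p'\to1$. □

### E.4 Conclusion of the proofs

*Proof of Theorem 3.* For (i), take a small $\varepsilon'>0$. Since $\mathcal I$ is nonincreasing, Lemma E.1 gives
$$\mathcal I(d^{2-\varepsilon'}/S)\le p\,d^{-\min\{\Phi_0,\ \Phi((s-2)_++\varepsilon')\}+o(1)}.$$
Under our assumptions, $\min\{\Phi_0,\Phi\}$ is continuous at $(s-2)_+$. Theorem 2 with a sufficiently small $\varepsilon'$ proves (i).

For (ii), use Lemmas E.1 and E.2 if the minimum in $\kappa(s)$ equals $\Phi_0$. Otherwise $s>2$, because $\Phi_0\le\Phi(0)$. The function $\Phi$ is continuous at $s-2$ and vanishes above $\alpha-a$, and $\alpha-a<r/2$. We can therefore choose $0<\beta<\min\{s-2,r/2\}$ with $\Phi(\beta)\le\Phi(s-2)+\varepsilon/2$. Lemmas E.1 and E.3 finish the proof. □

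*Proof of Corollary 4.* Here $\mathcal I(\tau)=p^2$ for $\tau\ge p$, and $\mathcal I\le2p$ always. Parts (i) and (iii) follow from Theorems 2 and 3.

For (ii), the gradient in $v$ vanishes at $W=0$, so attention stays uniform. Up to a shift common to all labels, the logit of $y'=(k',l')$ after the step is
$$\frac{d}{pKLT^2}\langle m_{y'},\bar x\rangle,\qquad m_{y'}=\frac{KL}{N}\sum_{t:\,y_t=y'}\bar x_t=\mu_{k'}+p\nu_{l'}+e_{y'},$$
where $\mathbb E|e_{y'}|^2\le KL(2+T\eta d)/N$. Rounding as in Lemma E.2, on a grid finer by a factor $p$, changes $m_{y'}$ by $o(p)$.

A test input has $\bar x=\mu_k+z\nu_l+\zeta$, with independent $\zeta\sim\mathcal N(0,T\eta I)$. Hence
$$\langle m_{y'},\bar x\rangle=\mathbf 1\{k'=k\}+\langle\mu_{k'},\zeta\rangle+pz\mathbf 1\{l'=l\}+o_P(p)+O_P(|e_{y'}|).$$
For $N\ge d$, we have $|e_{y'}|=o_P(1)$. The correct coarse class then has a diverging logit margin. By (i) and Remark 1, the model hallucinates whenever $d\le N\le d^{1-\varepsilon}/p^2$.

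For $N=\lceil d/p^2\rceil$, we have $|e_{y'}|=o_P(p)$. The term $\langle\mu_k,\zeta\rangle$ is common to all labels in the correct coarse class. On specified sequences, the correct full label therefore has a logit margin of order $d$ within that class, and the model succeeds. □
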